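# Hysteresis in Distributed Adaptive Signal Fusion: Escape Times from Saddle Points under Estimation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive signal fusion (DASF) algorithm is expected to find the global optimum of problems such as principal component analysis, because estimation noise should drive it away from saddle points. This paper determines how long that takes. We consider a fully-connected network with $Q$ outputs and $m$ sensors per node, in which each source is observed by a cluster of $n$ nodes. If an untracked source is more than $m/Q$ times stronger than a tracked one, the network switches within one sweep. If it is stronger by a smaller factor, the network stays at the saddle point for $\exp((\mathcal I+o(1))n)$ iterations, where $\mathcal I$ is an explicit rate that does not depend on the batch size. We give an instance in which noise causes this trap, as exact statistics lead to an escape within a bounded number of sweeps. On the same instance, cutting all but one link of the updating node also removes the trap.

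## I. Introduction

The DASF algorithm [1], [2] computes a network-wide spatial filter while each node transmits only as many channels as the filter has outputs. In each iteration, one node solves a compressed version of the problem on a new batch of samples. For principal component analysis (PCA), it generalizes the algorithm of [3].

With exact statistics, DASF converges to a stationary point under the conditions of [1]. Extensions to inexact solvers and non-smooth objectives are given in [4], [5]. When all local optima are global, the remaining fixed points are unstable [1, Theorem 7]. Global optimality is then inferred in [1, Corollary 3], on the grounds that numerical or estimation noise will eventually dislodge the iterates. This agrees with classical results on noisy descent methods [6], [7]. However, these works on DASF do not estimate the time needed to escape, which is what matters for an adaptive filter.

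In this paper, we compute this time for sources that are each observed by only part of the network, a situation that is common in acoustic sensing [8]. We find that the fully-connected algorithm has **hysteresis, with a width equal to its compression ratio**. Inside the hysteresis band, the escape time is exponential in the number of nodes, and we obtain the exact exponent. The reason is that the updating node freely rescales the signal of every other node. A small component along the unstable direction therefore cannot build up, and the nodes that observe an untracked source keep redrawing their compressors at random.

We also show that giving the updating node fewer degrees of freedom can shorten the escape exponentially. This contrasts with the recommendation to preserve all of its links [1], [2], [9].

Noise is known to stabilize saddle points of stochastic gradient descent [10], [11]. There, the noise vanishes on an invariant set and must be strong enough to overcome the curvature. In our setting it is non-degenerate and arbitrarily weak. Our proof uses the rotational invariance of sample eigenvectors in spiked models, as in [12], and the reasoning behind the Erdős–Rényi law for moving averages [13].

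Section II describes the model and the algorithm, and Section III contains the main theorem. Section IV applies it to random initialization and to tracking, and compares it with the noise-free case. Section V analyzes the effect of pruning.

**Notation:** Superscripts $i$ denote iterations and subscripts $k,q$ denote the blocks of a node. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_{\min}$ is the smallest singular value. Limits are taken as $n\to\infty$, and $O_P,o_P$ denote orders in probability. Constants $c,C>0$ may change from line to line. A *sweep* consists of one update at each node.

## II. Review of the DASF Framework

### A. Problem Description and Assumptions

A fully-connected network of $K$ nodes observes an $M$-channel signal with covariance matrix $R$. We consider the PCA problem

$$\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ \operatorname{tr}(X^TRX)\quad\text{subject to}\quad X^TX=I_Q. \tag{1}$$

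All its local maxima are global, and it is one of the examples in [1, Section IV-C].

**Assumption 1.** The samples are independent and $\mathcal N(0,R)$-distributed, with

$$R=I_M+\sum_{j=1}^S\beta_j\,a_ja_j^T,\qquad S>Q,\quad \beta_j>0 .$$

The nodes form $S$ clusters $\mathcal K_1,\dots,\mathcal K_S$ of $n$ nodes each. A node $k\in\mathcal K_j$ has $m_j>Q$ channels, and its block of $a_j$ satisfies $\|a_{j,k}\|=n^{-1/2}$.

The directions of the blocks and the positions of the clusters in the updating order are arbitrary. We refer to the blocks $a_{j,k}$ with $k\notin\mathcal K_j$ as *crosstalk*.

**Assumption 2.** The parameters $S,Q,m_j,\beta_j$ are fixed. The batch size $N$ satisfies $N/K\to\infty$, and the largest norm of a crosstalk block is $o(N^{-1/2})$.

The sample covariance $\widehat R$ of a batch satisfies [14, Section 4.7]

$$\Pr\Big(\|\widehat R-R\|>C\Big(\sqrt{\tfrac{M+s}{N}}+\tfrac{M+s}{N}\Big)\Big)\le 2e^{-s},\qquad s\ge0. \tag{2}$$

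The same bound holds on a fixed subspace, with $M$ replaced by its dimension. Hence a fusion center would solve (1) to vanishing error from a single batch.

For a set $\mathcal T$ of $Q$ sources, let $\Pi_{\mathcal T}$ be the orthogonal projector onto $\operatorname{span}\{a_l:l\in\mathcal T\}$, and let

$$d_{\mathcal T}(X)=\|XX^T-\Pi_{\mathcal T}\|\in[0,1].$$

Up to the vanishing crosstalk, this span is a stationary point of (1). It is a saddle point if some source outside $\mathcal T$ is stronger than some source in $\mathcal T$.

### B. The DASF Algorithm

Let $\mathcal C_k^i$ be the column space of $X_k^i$. At iteration $i\geq0$, node $q=(i\bmod K)+1$ receives the compressed signals of all other nodes. It replaces its own block by an arbitrary matrix, and every other block $X_k^i$ by $X_k^iG_k$ with an arbitrary $G_k\in\mathbb R^{Q\times Q}$. The columns of $X^{i+1}$ can thus be chosen freely in

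$$\mathcal V^i=\{x\in\mathbb R^M:\ x_k\in\mathcal C^i_k\ \text{ for all }k\ne q\}. \tag{3}$$

Let $P^i$ be the orthogonal projector onto $\mathcal V^i$, and let $\widehat R^i$ be the sample covariance of a new batch. Algorithm 1 of [1] returns an orthonormal basis $X^{i+1}$ of the principal $Q$-dimensional eigenspace of $P^i\widehat R^iP^i$. The choice of basis plays no role below.

## III. Locking and Escape Times

### A. State of the Network

**Lemma 1.** *Suppose that $N\ge M$ and that all blocks of $X^0$ have rank $Q$. Almost surely, all blocks of all iterates have rank $Q$, and $\mathcal C_k^{i+1}=\mathcal C_k^i$ for $k\neq q$.*

*Proof.* Given the past, the restriction of $\widehat R^i$ to $\mathcal V^i$ has a density. Its principal eigenspace is therefore unique and has a density on the Grassmannian, so its projection onto each block has dimension $Q$. For $k\ne q$, this projection lies in $\mathcal C_k^i$. ∎

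The column spaces $(\mathcal C_k^i)_k$ thus form the entire state of the algorithm, and the sizes of the blocks are irrelevant. For $k\in\mathcal K_j$, let $c_k^i\in[0,1]$ be the squared cosine of the angle between $a_{j,k}$ and $\mathcal C_k^i$. We define

$$\bar c_j^{\,i}=\frac1n\sum_{k\in\mathcal K_j}c_k^i,\qquad e_j^i=\beta_j\bar c_j^{\,i},$$

and call $e_j^i$ the *apparent power* of source $j$. A state is *$c_0$-regular* if $\bar c_j\ge c_0$ for all $j$.

If $\mathcal C_k$ is uniformly random, then $c_k$ is distributed as

$$\zeta_j\sim\operatorname{Beta}\Big(\frac Q2,\frac{m_j-Q}2\Big),\qquad \mathbb E\zeta_j=\frac Q{m_j}.$$

Let $g_j$ be the quantile function of $\zeta_j$, and let

$$\mathcal I_j(\rho)=\sup_{s\ge0}\big(s\rho-\log\mathbb E e^{s\zeta_j}\big).$$

This function vanishes for $\rho\le Q/m_j$ and is infinite for $\rho\geq1$. In between, it increases continuously from $0$ to $\infty$.

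### B. Effect of a Single Update

The next lemma is the main step. It shows that the compressor of a node whose source is not selected is redrawn at random, however large $N$ is.

**Lemma 2.** *Fix $c_0,\eta>0$. There is a sequence $\delta_n\to0$ with the following property. Let a node $q\in\mathcal K_j$ update from any $c_0$-regular state, and let $g$ be the quantile function of the new value of $c_q$. Then, for all $\omega\in(0,1)$:*

- *(a) $g(\omega)\ge g_j(\omega)-\delta_n$.*
- *(b) If at least $Q$ sources $l$ have $e_l\ge e_j+\eta$, then $|g(\omega)-g_j(\omega)|\le\delta_n$.*
- *(c) If at least $S-Q$ sources $l$ have $e_l\le e_j-\eta$, then $g(\omega)\ge1-\delta_n$ whenever $\omega>\delta_n$.*

*Proof.* See Appendix A. ∎

The apparent powers also determine the output of the network.

**Lemma 3.** *Fix $\theta\in(0,1)$ and $c_0,\eta>0$. For all sufficiently small $\eta'>0$ and all large $n$, the following holds if state $i$ is $c_0$-regular and $\|\widehat R^i-R\|\le\eta'$.*

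- *(a) If $\min_{l\in\mathcal T}e_l\ge\max_{j\notin\mathcal T}e_j+\eta$ and $\bar c_l\ge1-\eta'$ for all $l\in\mathcal T$, then $d_{\mathcal T}(X^{i+1})\le\theta$.*
- *(b) If $e_j\ge e_l+\eta$ for some $j\notin\mathcal T$ and $l\in\mathcal T$, then $d_{\mathcal T}(X^{i+1})>\theta$.*

*Proof.* Let $a_j^\circ$ be $a_j$ without its crosstalk, so that $\|a_j-a_j^\circ\|=o(1)$. Let $u_j=Pa_j^\circ/\|Pa_j^\circ\|$. This vector is supported on $\mathcal K_j$ and satisfies $(u_j^Ta_j^\circ)^2=\bar c_j+O(1/n)$. Moreover,

$$\Big\|P\widehat RP-P-\sum_je_ju_ju_j^T\Big\|\le\eta'+o(1).$$

Suppose that the apparent powers in a proper subset $\mathcal H$ of the sources exceed all others by at least $\eta/S$. By the Davis–Kahan theorem [15], the principal $|\mathcal H|$-dimensional eigenspace of $P\widehat RP$ is within $O(\eta')+o(1)$ of $\operatorname{span}\{u_h:h\in\mathcal H\}$. Taking $\mathcal H=\mathcal T$ gives (a).

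In case (b), there is such an $\mathcal H$ containing $j$ but not $l$. If $|\mathcal H|\le Q$, the range of $X^{i+1}$ nearly contains $u_j$, which is orthogonal to every $a_h^\circ$ with $h\in\mathcal T$. If $|\mathcal H|>Q$, this range is nearly orthogonal to $a_l^\circ$. In both cases, $d_{\mathcal T}(X^{i+1})\geq1-O(\eta')-o(1)$. ∎

### C. The Escape Time

We say that a state has *profile* $(\kappa_j)_j$ if, for each cluster $j$, the partial sums of $c_k-\kappa_j$ over $k\in\mathcal K_j$ are uniformly $o_P(n)$. Here the nodes are listed in the order of their next updates.

**Condition 1.** The point $X^0$ is independent of the data, has blocks of rank $Q$, and has a profile with $\kappa_j\in[Q/m_j,1]$. The $Q$-th and $(Q+1)$-th largest of the numbers $\beta_j\kappa_j$ are different.

Let $\mathcal T$ contain the $Q$ sources with the largest $\beta_j\kappa_j$, and define

$$\beta_*=\min_{l\in\mathcal T}\beta_l,\qquad \mathcal I^*=\min_{j\notin\mathcal T}\ \mathcal I_j\Big(\frac{\beta_*}{\beta_j}\Big).$$

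For $j\notin\mathcal T$ we have $\beta_jQ/m_j\le\beta_j\kappa_j<\beta_*$, so $\mathcal I^*>0$. Furthermore, $\mathcal I^*$ is finite exactly when $\mathcal T$ corresponds to a saddle point.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and Condition 1 hold. Fix $\theta\in(0,1)$ and let $\tau=\min\{i>K:\ d_{\mathcal T}(X^i)>\theta\}$. Then:*

1. *The escape time satisfies*
$$\frac1n\log\tau\ \longrightarrow\ \mathcal I^*\quad\text{in probability}.$$
2. *At any deterministic iteration $K\le i\le e^{Ln}$ with fixed $L<\mathcal I^*$, the state has profile $1$ on $\mathcal T$ and $Q/m_j$ for $j\notin\mathcal T$.*

*Proof.* See Appendix B. ∎

The network therefore locks on $\mathcal T$ within one sweep, whether or not $\mathcal T$ is optimal. The exponent does not involve $N$.

**Remark 1.** Theorem 1 holds along every sequence that satisfies its assumptions, which makes it uniform. Consider, for example, Gaussian initialization with $\mathcal I^*<\infty$. For each $\eta>0$ there is a $\delta>0$ such that

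$$\Pr\big(|n^{-1}\log\tau-\mathcal I^*|>\eta\big)\le\eta$$

whenever $n\ge1/\delta$, $N\ge K/\delta$, and the crosstalk blocks have norm at most $\delta N^{-1/2}$. Otherwise, a sequence of exceptions would contradict the theorem. With $N$ proportional to $K$, the crosstalk may thus carry a small fixed fraction of the source energy.

## IV. Selected Examples

### A. Random Initialization

If $X^0$ has independent Gaussian entries, the $c_k^0$ are independent beta variables and the profile is $\kappa_j=Q/m_j$.

**Corollary 1.** *Suppose that the ratios $\beta_j/m_j$ are distinct. From a Gaussian initialization, DASF locks on the $Q$ sources with the largest $\beta_j/m_j$, and keeps them for the time given in Theorem 1.*

For instance, take $Q=1$, $(\beta_1,m_1)=(1,2)$ and $(\beta_2,m_2)=(2,8)$. With probability tending to one, the network selects the weaker source. The escape exponent is $\mathcal I_2(1/2)\approx1.70$.

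### B. Tracking

Let $m_j=m$ for all $j$, and write $\mathcal I$ for the common rate function. Suppose that the network is locked on $\mathcal T$, and that the powers change to $\beta_j'$ at an iteration covered by part 2 of Theorem 1. The theorem can then be applied again from that iteration.

**Corollary 2.** *Let $\rho=\min_{l\in\mathcal T}\beta_l'\,/\max_{j\notin\mathcal T}\beta_j'$.*

- *If $Q/m<\rho<1$, then $\mathcal T$ is no longer optimal, but the network keeps it for $\exp((\mathcal I(\rho)+o_P(1))n)$ further iterations.*
- *If $\rho<Q/m$ and there is no tie in Condition 1, the network locks on a different set within one sweep.*

With eight sensors per node and one output, a new source must therefore be about 9 dB stronger than the current one to be picked up promptly.

### C. Comparison with Exact Statistics

Let $Q=1$, $S=2$ and $m_1=m_2=m$. Write $a=a_1$, $b=a_2$, $\alpha=\beta_1$ and $\beta=\beta_2$, and suppose that $\alpha<\beta<m\alpha$. Let $b$ have no crosstalk, and for a small $\delta>0$ let

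$$a_k\perp b_k,\quad \|a_k\|=\frac{\delta}{\sqrt n}\quad(k\in\mathcal K_2),\qquad x^0\propto a+\frac{\delta}{\sqrt{m-1}}\,b. \tag{4}$$

Then $b$ is the optimum, and $a$ spans a saddle point whose blocks are all nonzero. The initial profile is $(1,1/m)$. If $\delta=o(\sqrt{n/N})$, Theorem 1 applies with $\mathcal T=\{1\}$ and $\mathcal I^*=\mathcal I_2(\alpha/\beta)$. Without estimation noise, the same instance is easy.

**Proposition 1.** *Run DASF on (4) with $\widehat R^i=R$ and $n\geq2$. For each $\eta\in(0,\beta)$, we have $x^{iT}Rx^i\ge1+\beta-\eta$ for all $i\ge CK$, where $C$ does not depend on $n$ or $\delta$.*

*Proof.* We show by induction that $\mathcal C_k$ is spanned by $a_k$ on $\mathcal K_1$, and by $a_k+t_kb_k$ with $t_k>0$ on $\mathcal K_2$. In such a state, a non-updating node $k\in\mathcal K_2$ has $c_k=t_k^2/(\delta^2+t_k^2)$ and contributes $t_k(1-c_k)/n$ to $b^TPa$. An updating node contributes $0$. With $\bar c=b^TPb$, this gives

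$$b^TPa\ge(1-\bar c)\min_kt_k>0 .$$

The Gram matrix of $Pa$ and $Pb$ thus has positive entries. By Perron's theorem, the principal eigenvector of $PRP$ is $P(a+tb)$ for some $t>0$. All its blocks are nonzero, which completes the induction, with $t_q$ replaced by $t$ if $q\in\mathcal K_2$.

Let $1+\lambda$ be the corresponding eigenvalue. Comparing the coefficients of $Pb$ in the eigenvalue equation gives $(\lambda-\beta\bar c)\,t=\beta\,b^TPa$. As long as $\lambda\le\beta-\eta$, we obtain

$$t\ge\frac{\beta(1-\bar c)}{\lambda-\beta\bar c}\min_kt_k\ge\frac{\beta}{\beta-\eta}\min_kt_k .$$

Hence $\min_kt_k/\delta$ grows by a fixed factor in each sweep. After a bounded number of sweeps, this forces $\lambda\ge\beta\bar c>\beta-\eta$. The objective does not decrease afterwards [1, Lemma 1]. ∎

The saddle point is therefore unstable, as predicted in [1], and it is the estimation noise that holds the algorithm there.

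## V. Removing the Trap by Pruning

Suppose that the network is pruned to a tree in which the updating node is a leaf. This node then receives only the sum of the other compressed signals, as in [16], and applies a single gain to it. For $Q=1$, the space (3) is replaced by

$$\mathcal V^i=\{x:\ x_{-q}\in\operatorname{span}(x^i_{-q})\}, \tag{5}$$

where $x_{-q}$ denotes $x$ with block $q$ set to zero. The relative sizes of the other blocks are now preserved, so the unstable component can grow.

**Theorem 2.** *Let Assumption 1 hold with $Q=1$, $S=2$ and fixed $m_1,m_2$, and with fixed powers $\alpha<\beta$ and steering vectors $a,b$. Suppose that $N\ge K^2$, that the crosstalk blocks have norm at most $N^{-2}$, and that $\|x^0-a\|=o(N^{-1/2})$. For each $\eta\in(0,\beta-\alpha)$ there is a constant $C$ such that, with probability tending to one, DASF with (5) reaches $x^{iT}Rx^i\ge1+\beta-\eta$ within $CK\log N$ iterations.*

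*Proof.* See Appendix C. ∎

For $N=K^2$ and $\delta=N^{-2}$, all three results apply to (4), with the same covariance matrix and the same initial point:

| Links of the updating node | Statistics | Escape time $\tau$ |
|---|---|---|
| All $K-1$ | Exact | $O(K)$ |
| All $K-1$ | New batch in each iteration | $\exp((\mathcal I_2(\alpha/\beta)+o_P(1))\,n)$ |
| One | New batch in each iteration | $O(K\log K)$ with probability tending to one |

## VI. Conclusion

We have determined the exponential order of the time that fully-connected DASF spends at a saddle point of the PCA problem when sources are observed by separate clusters. Estimation noise does eventually release the algorithm. However, unless the missed source is stronger by more than the compression ratio, this takes exponentially many iterations. A single common gain avoids the problem in the two-source case.

These results are asymptotic in the cluster size and assume Gaussian data with equal gains within a cluster. The effect of larger crosstalk, and of pruning rules between (3) and (5), remains open.

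## Appendix A

*Proof of Lemma 2.* It suffices to prove the claims along an arbitrary sequence of admissible states. We drop the iteration index and set $\epsilon=\sqrt{K/N}\to0$.

Let $F$ have columns $f_l=\sqrt{\beta_l}Pa_l$, and let $\Gamma=F^TF$. Since $P$ is block diagonal, Assumption 2 gives

$$\Gamma_{ll}=e_l+o(1),\qquad |\Gamma_{ll'}|\le C\sum_k\|a_{l,k}\|\,\|a_{l',k}\|=o(\epsilon)\quad(l\ne l'). \tag{6}$$

By regularity, $\Gamma^{-1}$ is bounded. Write $P\widehat RP=P+FF^T+E$, so that $\|E\|=O_P(\epsilon)$ by (2). Let $X$ contain the $Q$ principal eigenvectors, with eigenvalues $I_Q+\Lambda$. Then

$$X\Lambda=FF^TX+EX. \tag{7}$$

By Weyl's inequality, the diagonal entries of $\Lambda$ are within $o_P(1)$ of the $Q$ largest $e_l$. In particular, $\Lambda$ and $\Lambda^{-1}$ are $O_P(1)$.

Let $\mathcal W$ be the orthogonal complement of $\operatorname{range}(F)$ in $\mathcal V$, with projector $\Pi$ and dimension $D=KQ+O(1)$. We decompose

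$$X=F\Psi+X_\perp,\qquad X_\perp=\Pi X,\qquad Z=(X_\perp^TX_\perp)^{1/2}.$$

The matrix $\Psi=\Gamma^{-1}F^TX$ is bounded, and we denote its rows by $\psi_l$.

**Step 1: Size of the noise component.** From (7) we have $X_\perp\Lambda=\Pi EX$, so $\|Z\|=O_P(\epsilon)$. If $U$ is an orthonormal basis of $\operatorname{range}(F)$, it follows that

$$X_\perp\Lambda=(\Pi EU)(U^TX)+O_P(\epsilon^2),\qquad \sigma_{\min}(U^TX)=1-o_P(1).$$

The data components in $\mathcal W$ are white and independent of those in $\operatorname{range}(F)$. Given the latter, $\Pi EU$ is therefore a $D\times S$ Gaussian matrix, in an orthonormal basis of $\mathcal W$, whose rows are independent with covariance $U^T\widehat RU/N$. Since $U^T\widehat RU\succeq(1-o_P(1))I$, its smallest singular value is at least $(1-o_P(1))\sqrt{D/N}$. We conclude that

$$\|Z\|=O_P(\epsilon),\qquad\|Z^{-1}\|=O_P(1/\epsilon). \tag{8}$$

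**Step 2: Direction of the noise component.** The law of the compressed data is invariant under orthogonal maps of $\mathcal W$. Applying an independent uniformly random such map shows that $\operatorname{range}(X)$ has the same law as the range of

$$X'=F\Psi+\Omega Z,\qquad \Omega=\Pi\Xi\,(\Xi^T\Pi\Xi)^{-1/2},$$

where $\Xi$ is an $M\times Q$ standard Gaussian matrix independent of the data.

We have $\Pi=P-F\Gamma^{-1}F^T$, and $P$ is the identity on block $q$. Furthermore, block $q$ of $F$ is $O(n^{-1/2})$, $F^T\Xi=O_P(1)$, and $\Xi^T\Pi\Xi/D\to I_Q$. Hence $\sqrt D\,\Omega_q=\Xi_q+o_P(1)$. By (8), the crosstalk contributes at most $\sqrt D\cdot o(N^{-1/2})\cdot O_P(1/\epsilon)=o_P(1)$ to $\sqrt DX_q'Z^{-1}$. With the unit vector $\hat a=\sqrt n\,a_{j,q}$, we obtain

$$\sqrt D\,X_q'Z^{-1}=\Xi_q+\hat a\mu^T+o_P(1),\qquad \mu^T=\sqrt{D\beta_j/n}\ \psi_jZ^{-1}, \tag{9}$$

where $\mu$ is independent of $\Xi$.

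Choose coordinates at node $q$ in which $\hat a$ is the first basis vector. For a matrix with first row $r^T$ and remaining rows $W$ of rank $Q$, the squared cosine between $\hat a$ and the column space equals $t/(1+t)$, where $t=r^T(W^TW)^{-1}r$. Let $\xi^T$ be the first row of $\Xi_q$ and let $W$ contain its other $m_j-1\ge Q$ rows. The error term in (9) changes $\sqrt t$ into $(1+o_P(1))\sqrt t+o_P(1)$. The new $c_q$ is therefore distributed as

$$\frac{t}{1+t}+o_P(1),\qquad t=(\xi+\mu)^T(W^TW)^{-1}(\xi+\mu). \tag{10}$$

For $\mu=0$, the variable $t/(1+t)$ has the law of $\zeta_j$.

**Step 3: The three cases.** Anderson's inequality [17] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Applied given $W$ and $\mu$, it shows that $t/(1+t)$ is stochastically at least $\zeta_j$. This is the comparison needed for (a).

In case (b), let $\Upsilon=F^TX=\Gamma\Psi$. Multiplying (7) by $f_j^T$ gives, for the rows of $\Upsilon$,

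$$\Upsilon_j(\Lambda-\Gamma_{jj}I_Q)=\sum_{l\ne j}\Gamma_{jl}\Upsilon_l+(f_j^TEU)U^TX+f_j^TEX_\perp .$$

The terms on the right are $o(\epsilon)$, $O_P(N^{-1/2})$ and $O_P(\epsilon^2)$, respectively. All three are $o_P(\epsilon)$. Since $\Lambda-\Gamma_{jj}I_Q\succeq(\eta-o_P(1))I_Q$, we obtain $\Upsilon_j=o_P(\epsilon)$, and then $\psi_j=o_P(\epsilon)$ by (6). From (8) we get $\mu=o_P(1)$, so (10) converges in law to $\zeta_j$.

In case (c), all eigenvalues of $FF^T+E$ beyond the $Q$ largest are at most $e_j-\eta+o_P(1)$. By (6), $(FF^T+E)f_j=e_jf_j+o_P(1)$. Hence $(I-XX^T)f_j=o_P(1)$, so $\|\Upsilon_j\|$ and $\|\psi_j\|$ are bounded away from zero with probability tending to one. By (8), $\|\mu\|\to\infty$ in probability, and (10) tends to $1$ in probability. This proves (c).

**Step 4: Quantiles.** Let $\Phi$ and $\Phi_j$ be the distribution functions of the new $c_q$ and of $\zeta_j$. Since $\Phi_j$ is uniformly continuous, Step 3 gives $\Phi\le\Phi_j+o(1)$ uniformly in all cases, and $|\Phi-\Phi_j|=o(1)$ uniformly in case (b). Both laws are supported in $[0,1]$, and $g_j$ is uniformly continuous on $[0,1]$ with $g_j(0)=0$ and $g_j(1)=1$. Inverting the two bounds gives (a) and (b). ∎

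## Appendix B

*Proof of Theorem 1.* By the randomized probability integral transform, the value of $c_q$ produced at iteration $i$ can be written as its conditional quantile function evaluated at a variable $\omega^i$. The $\omega^i$ are independent, uniform on $(0,1)$, and independent of $X^0$. For $q\in\mathcal K_j$, set $\zeta^i=g_j(\omega^i)$. These are independent beta variables, which Lemma 2 compares with the values actually produced.

A *window* consists of $n$ consecutive updates of one cluster. By Lemma 1, for $i\ge K$, $\bar c_j^{\,i}$ is the average of the values produced in the latest window of cluster $j$. For $i<K$, it is the average of the values produced so far and the remaining initial values.

**Step 1: Regularity.** Fix $L>0$ and consider iterations $i\le e^{Ln}$. Since $\zeta_j$ has no atom at zero, Chernoff's bound gives a $c_0\in(0,\min_jQ/(2m_j))$ for which a window has $\zeta$-average below $2c_0$ with probability at most $e^{-(L+1)n}$. The following events thus hold with probability tending to one:

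- Every window has $\zeta$-average at least $2c_0$.
- In the first sweep, the partial sums of $\zeta^i-Q/m_j$ and of $c_k^0-\kappa_j$ over each cluster are uniformly $o(n)$.
- For a given fixed $\eta'>0$, $\|\widehat R^i-R\|\le\eta'$ for all $i\le e^{Ln}$. This follows from (2), since $N/n\to\infty$.

On these events, Lemma 2(a) and induction show that all states up to iteration $e^{Ln}$ are $c_0$-regular. Indeed, $\bar c_j\ge Q/m_j-o(1)$ during the first sweep, and $\bar c_j\ge2c_0-\delta_n$ afterwards.

**Step 2: Lower bound.** Let $0<L<\mathcal I^*$. Choose $\eta>0$ so small that, for all $j\notin\mathcal T$ and $l\in\mathcal T$,

$$\mathcal I_j\big((\beta_*-3\eta)/\beta_j\big)>L,\qquad \beta_l\kappa_l\ge\beta_j\kappa_j+3\eta .$$

Take $\eta'$ as in Lemma 3, with $\eta'\max_j\beta_j\le\eta$. Two further events hold with probability tending to one:

- Every window of a cluster $j\notin\mathcal T$ has $\zeta$-average at most $(\beta_*-3\eta)/\beta_j$. This follows from Chernoff's bound and a union bound.
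- Every window contains at most $\eta'n/2$ updates with $\omega^i\le\delta_n$. A given window fails with probability at most $2^n\delta_n^{\eta'n/2}$, which decays faster than any exponential.

We call a state *separated* if $\min_{l\in\mathcal T}e_l\ge\max_{j\notin\mathcal T}e_j+\eta$. Suppose that all states before iteration $i$ are separated. Then Lemma 2(c) has applied to every update in the clusters of $\mathcal T$, and Lemma 2(b) to every other update. For $l\in\mathcal T$, $j\notin\mathcal T$ and large $n$, it follows that

$$\begin{aligned}
&\bar c_l^{\,i}\ge\kappa_l-\eta',&&e_j^i\le\beta_j\kappa_j+o(1)&&\text{if } i\le K,\\
&\bar c_l^{\,i}\ge1-\eta',&&e_j^i\le\beta_*-3\eta+o(1)&&\text{if } i\ge K.
\end{aligned}$$

The first line uses $Q/m_j\le\kappa_j$ and $\kappa_l\le1$. In both cases, state $i$ is separated. By induction, all states up to iteration $e^{Ln}$ are separated, and Lemma 3(a) gives $\tau>e^{Ln}$.

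At a deterministic iteration $i\geq K$ in this range, the values $c_k$ outside $\mathcal T$ are within $\delta_n$ of independent beta variables. Inside $\mathcal T$, all but $o_P(n)$ of them are at least $1-\delta_n$. The law of large numbers then gives part 2.

**Step 3: Upper bound.** Suppose that $\mathcal I^*<\infty$ is attained at source $j$, and let $\rho=\beta_*/\beta_j<1$. Fix $L>\mathcal I^*$, and choose $s>0$ such that $\mathcal I_j(\rho+2s)<L$.

By Cramér's theorem [18, Section 2.2], the $\zeta$-average of cluster $j$ in one sweep is at least $\rho+2s$ with probability $\exp(-n(\mathcal I_j(\rho+2s)+o(1)))$. These events are independent across sweeps. With probability tending to one, one of them therefore occurs before iteration $e^{Ln}-1$.

At the end of that sweep, Step 1 and Lemma 2(a) give $e_j\ge\beta_*+\beta_js$. The weakest source in $\mathcal T$ has apparent power at most $\beta_*$. Lemma 3(b), with $\eta=\beta_js$, now yields $\tau\le e^{Ln}$. ∎

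## Appendix C

*Proof of Theorem 2.* We only consider iterations $i\le T=K\log^2N$. Removing the crosstalk changes $R$ by $O(\sqrt KN^{-2})$ in Frobenius norm. The Kullback–Leibler divergence between the two laws of the data is thus $O(TNKN^{-4})\to0$. By Pinsker's inequality, we may assume that there is no crosstalk.

Let $\varepsilon=N^{-1/2}\log N$. By (2), with probability tending to one, the restriction of $\widehat R^i-R$ to the space (5) has norm at most $\varepsilon$ for all $i\le T$. We work on this event. Since $N\ge K^2$, both $T\varepsilon^2$ and $\sqrt{nN}\varepsilon^2$ tend to zero.

We rescale the iterates so that an update changes only block $q$, which does not affect their directions. Write $v=x^i_{-q}$, $r(x)=x^TRx/\|x\|^2$ and $r_i=r(x^i)$. Let $\lambda_i$ and $\hat\lambda_i$ be the largest eigenvalues of $R$ and $\widehat R^i$ restricted to (5).

**Step 1: The norm grows subexponentially.** Suppose that $r_i\ge1+\alpha/2$. Since $\lambda_i\geq r_i$ and $R_{qq}\preceq(1+\beta/n)I$, the actual update and its noise-free counterpart are

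$$x_q^{i+1}=(\hat\lambda_iI-\widehat R^i_{qq})^{-1}(\widehat R^iv)_q,\qquad x_q^*=(\lambda_iI-R_{qq})^{-1}(Rv)_q. \tag{11}$$

Both inverses are bounded, so $\|x_q^{i+1}-x_q^*\|\le C\varepsilon\|v\|$. Moreover, every $x$ with $x_{-q}=v$ satisfies

$$(\lambda_i-r(x))\|x\|^2=(x_q-x_q^*)^T(\lambda_iI-R_{qq})(x_q-x_q^*).$$

Applying this to $x^{i+1}$ and to $x^i$ gives

$$0\le\lambda_i-r_{i+1}\le C\varepsilon^2,\qquad d_i^2:=\frac{\|x^{i+1}-x^i\|^2}{\|x^i\|^2}\le C(r_{i+1}-r_i+C\varepsilon^2).$$

By induction, $r_i\ge1+\alpha-o(1)$ for all $i\le T$, and

$$\sum_{l<i}d_l^2\le C(r_i-r_0)+o(1)\le C. \tag{12}$$

Consider a sweep that starts at $x$, and let $\Delta^2$ be the sum of its $d_l^2$ up to iteration $i$. Its increments lie in different blocks, so

$$\|x^i-x\|^2=\sum_ld_l^2\|x^l\|^2\le2\sum_ld_l^2\big(\|x\|^2+\|x^l-x\|^2\big).$$

Grönwall's inequality and (12) give $\|x^i-x\|\le C\Delta\|x\|$. Multiplying over sweeps and using the Cauchy–Schwarz inequality in (12), we obtain

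$$\|x^i\|\le Ce^{C\sqrt{i/K}}. \tag{13}$$

**Step 2: A recursion for the unstable component.** Number the updates of cluster $\mathcal K_2$ by $t=1,2,\dots$, and let $h_t=\sqrt N\,b^Tv$ at update $t$. Since $(Rv)_q=\beta b_q\,b^Tv$, equation (11) gives

$$\sqrt N\,b_q^Tx_q^{i+1}=\frac{\gamma_th_t}{n}+\frac{\xi_t}{\sqrt n}+O\big(\sqrt{N/n}\,\varepsilon^2\|v\|\big),$$

where

$$\gamma_t=n\beta\,b_q^T(\hat\lambda_iI-\widehat R^i_{qq})^{-1}b_q=\frac{\beta}{\lambda_i-1}+o(1),\qquad \xi_t=\sqrt{nN}\ \frac{b_q^T((\widehat R^i-R)v)_q}{\lambda_i-1-\beta/n}.$$

We sum over the other $n-1$ nodes of the cluster. The initial blocks contribute $o(1)$, so

$$h_t=\frac1n\sum_{u=t-n+1}^{t-1}\gamma_uh_u+w_t,\qquad w_t=\frac1{\sqrt n}\sum_{u=t-n+1}^{t-1}\xi_u+o(1)\,e^{C\sqrt{t/n}}, \tag{14}$$

where terms with $u\le0$ are zero.

Set $\xi_t=0$ if the bound $\varepsilon$ has failed at an earlier iteration. The $\xi_t$ are then martingale differences, with conditional second and fourth moments at most $C\|v\|^2$ and $C\|v\|^4$. Fix $p>0$. By (13), Doob's inequality and a union bound over sweeps, there is a constant $L_1$ such that, with probability at least $1-p-o(1)$,

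$$|w_t|\le L_1e^{C\sqrt{t/n}}\quad\text{for all }t\text{ considered}. \tag{15}$$

**Step 3: The first sweeps.** Fix an integer $k_0$. During the first $k_0+1$ sweeps, (14), (15) and Grönwall's inequality give $\max_t|h_t|=O_P(1)$. Hence $b^Tx^i=o_P(1)$ uniformly over the first $k_0$ sweeps.

As long as $\|x^i\|\ge1/2$, it follows that $r_i\le1+\alpha+o_P(1)$. The sum in (12) is then $o_P(1)$, so $\|x^i-a\|=o_P(1)$. This in turn gives $\|x^{i+1}\|\ge\|v\|=1-o_P(1)$, so the bounds persist by induction. Consequently, uniformly over these sweeps, $\gamma_t\to\gamma=\beta/\alpha>1$, and the conditional variance of $\xi_t$ tends to $\sigma^2=(1+\alpha)/\alpha^2$.

By the martingale functional central limit theorem [19, Theorem 7.1.4], $n^{-1/2}\sum_{u\le sn}\xi_u$ converges weakly to $\sigma B(s)$, where $B$ is a standard Brownian motion. By Grönwall's inequality, the solution of (14) depends continuously on the forcing term in the uniform norm. Therefore $h_{\lceil sn\rceil}$ converges weakly, in the uniform norm on $[0,k_0]$, to the solution of

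$$H(s)=\gamma\int_{s-1}^sH(u)\,du+\sigma\big(B(s)-B(s-1)\big),$$

where $H=B=0$ on the negative axis.

Let $z>0$ satisfy $\gamma\int_0^1e^{-zu}du=1$. Then $e^{-zs}H(s)$ solves a renewal equation with probability density $\gamma e^{-zu}$ on $[0,1]$. Its forcing term is almost surely continuous and exponentially decaying, and hence directly Riemann integrable. By the key renewal theorem [20, Section XI.1], $e^{-zs}H(s)$ converges almost surely to a positive constant times the integral of this forcing term, that is, to a positive multiple of

$$\int_0^\infty e^{-zs}B(s)\,ds .$$

This is a non-degenerate Gaussian variable, so the limit is almost surely nonzero.

**Step 4: Growth.** Until $r_i$ reaches $1+\beta-\eta$, we have $\gamma_t\ge\gamma_*=\beta/(\beta-\eta/2)>1$. Choose $\nu\in(1,e^z)$ with $\nu^3\le\gamma_*$. Next choose $L_2\ge1$ such that $L_1e^{C\sqrt s}\le(\nu-1)L_2\nu^s$ for all $s\ge0$.

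By Step 3, we can fix $k_0$ so that, with probability at least $1-p-o(1)$, the values $h_t$ with $(k_0-1)n<t\le k_0n$ have a common sign and satisfy $|h_t|\ge L_2\nu^{t/n}$. Suppose that the sign is positive, the other case being symmetric. Then (14) and (15) extend this bound inductively, since for large $n$

$$h_t\ge\gamma_*\Big(1-\frac1n\Big)L_2\nu^{t/n-1}-(\nu-1)L_2\nu^{t/n}\ge L_2\nu^{t/n}.$$

On the other hand, (13) gives $|h_t|\le C\sqrt Ne^{C\sqrt{t/n}}$. For large $N$, these two bounds are incompatible once $t/n\geq\log N/\log\nu$. Thus $r_i$ reaches $1+\beta-\eta$ within $CK\log N$ iterations, with probability at least $1-2p-o(1)$. The constant $C$ does not depend on $p$, and $p>0$ was arbitrary. ∎
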